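\documentclass[DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\loc}{\mathrm{loc}}
\setkomafont{disposition}{\normalfont\bfseries}

\title{Hölder Regularity of Gaussian Processes from the Covariance Kernel: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance kernel of a Gaussian process (GP) determines how smooth its sample paths are. Da Costa, Pförtner, Da Costa and Hennig made this precise for Hölder regularity of every order, with necessary and sufficient conditions for general, stationary and isotropic kernels. Their proof uses the Kolmogorov continuity theorem, a converse to it with moment bounds, a theorem on sample differentiability, and estimates for the derivatives of radial functions. In this paper we prove the full theorem without any of these. For sufficiency we bound one finite difference along lines and sum one series of mollifications, which treats all orders and all three classes of kernels together. For necessity we use the fact that jointly Gaussian variables which converge almost surely also converge in $L^2$. The proof needs only calculus and basic measure-theoretic probability.
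\end{abstract}

\section{Introduction}
A Gaussian process (GP) is usually specified by its covariance kernel, whereas many of its uses depend on its \emph{sample paths}. A GP prior for the solution of a differential equation, for example, needs paths to which the differential operator can be applied. Da Costa, Pförtner, Da Costa and Hennig \cite[Theorem 3.1]{dacosta} showed that the Hölder regularity of the paths, of any order, can be read off from the derivatives of the kernel at the diagonal.

Their proof proceeds one derivative at a time. It constructs a mean-square derivative, makes it continuous by Kolmogorov's theorem, and identifies it with a sample derivative by a theorem of Potthoff. The converse uses the integrability of the random Hölder constant. Isotropic kernels need a separate argument, because the Euclidean norm is singular at the origin. Two observations allow us to remove these steps:
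\begin{enumerate}
\item To go from the kernel to the paths, it is enough to control \textbf{a single finite difference} of the process, since a suitable mollifier then produces all the derivatives at once. A finite difference involves only collinear points, and on every line an isotropic kernel is just its radial profile.
\item To go from the paths to the kernel, \textbf{no dominating random variable is needed}. Pathwise limits of jointly Gaussian variables are automatically $L^2$ limits.
\end{enumerate}

\subsection{Summary of Contributions}
We give a short, self-contained proof of \cite[Theorem 3.1]{dacosta}, stated below as Theorem \ref{thm: main}. It covers both directions, all three classes of kernels and the law of the derivatives. The proof passes through the following criterion, in which no derivative of the kernel appears. Here $\Delta_{\bm h}f(\bm x)=f(\bm x+\bm h)-f(\bm x)$.

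\begin{corollary}
Let $k$ be a continuous covariance kernel on an open set $O\subset\R^d$, and let $n\in\N_0$ and $\gamma\in(0,1]$. Then $f\sim\GP(0,k)$ has a modification whose paths lie in $C^{n,\epsilon}_{\loc}(O)$ for every $\epsilon\in(0,\gamma)$ if and only if, for every such $\epsilon$,
$$\E\big[(\Delta_{\bm h}^{n+1}f(\bm x))^2\big]=\mathcal O(\|\bm h\|^{2(n+\epsilon)})\quad\text{as $\bm h\to\bm 0$, locally uniformly in $\bm x$.}$$
\end{corollary}

Sections \ref{sec: prelim} and \ref{sec: holder} contain the definitions and the statement. Section \ref{sec: discussion} compares the two proofs. The whole argument is in Appendix \ref{app: proof}.

\subsection{Related Work}
For $n=0$, sufficiency is the Gaussian case of the Kolmogorov--Chentsov theorem. \cite{azmoodeh} proves the converse on an interval by viewing the normalised increments as a Gaussian family, an idea which we reuse. \cite{nummi} extends it to hypercontractive fields. \cite{potthoff} passes from mean-square derivatives to sample derivatives. The proof in \cite{dacosta} is built on these works, and it is the only proof of the complete theorem that we know of.

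Other methods give related results. \cite{andreev} obtains higher Hölder regularity from Kolmogorov's theorem and the fractional Sobolev embedding, assuming moment bounds on weak derivatives. Our use of a large exponent $p$ comes from this Sobolev approach, for which see also \cite{schilling}. \cite{kerkyacharian} proves both directions by Littlewood--Paley theory on compact Dirichlet spaces, when the covariance operator commutes with the generator. Two works are especially close to our sufficiency argument. \cite{ibragimov} studies the smoothness of random functions through the moments of their higher order differences, and we regard Lemma \ref{lem: mollify} as classical in substance. \cite[Appendix A]{nazarov} deduces sample smoothness from kernel smoothness by telescoping mollifications, with an entropy bound for each term.

The individual devices are also known. The mollifier \eqref{eq: mollifier} is a smooth form of the higher order Steklov means of approximation theory \cite{devore}. The identity \eqref{eq: commute} is a standard tool for commuting approximation operators (see \cite{butzer}). \cite{caravenna} uses similar combinations of dilated test functions to prove the reconstruction theorem. Lemma \ref{lem: gauss} is a textbook fact \cite[Chapter 1]{janson}.

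Our contribution is to combine these devices into a direct proof of the whole theorem, in which higher derivatives and isotropic kernels need no machinery of their own. The references above are given for credit only, and the proof invokes none of them.

\section{Preliminaries}\label{sec: prelim}
\begin{definition}
A centered GP on a set $O$ is a family $f=(f(\bm x))_{\bm x\in O}$ of real random variables on a probability space $\Omega$, all of whose finite linear combinations are centered Gaussian (possibly zero). We write $f\sim\GP(0,k)$, where $k(\bm x,\bm y)=\E[f(\bm x)f(\bm y)]$.
\end{definition}
The covariance kernels are exactly the \emph{positive definite} kernels, meaning those whose matrices $(k(\bm x_i,\bm x_j))_{i,j}$ are all symmetric positive semi-definite. A \emph{modification} of $f$ is a process $\tilde f$ with $\tilde f(\bm x)=f(\bm x)$ almost surely for each $\bm x$. Following \cite{dacosta}, $f$ \emph{has samples in} a function space if some centered GP with kernel $k$ has all its paths in that space.

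\subsection{Setup}
Throughout, $O\subset\R^d$ is open and $f\sim\GP(0,k)$ is defined on $O$. When $O=\R^d$, we call $k$ \emph{stationary} if $k(\bm x,\bm y)=k_\delta(\bm x-\bm y)$, and \emph{isotropic} if $k(\bm x,\bm y)=k_r(\|\bm x-\bm y\|)$. Both $k_\delta\colon\R^d\to\R$ and $k_r\colon\R\to\R$ are even.

For a function $c$ of two arguments, $\square_{\bm h}$ applies the difference $\Delta_{\bm h}$ in each of them:
$$\square_{\bm h}c(\bm x,\bm y):=c(\bm x+\bm h,\bm y+\bm h)-c(\bm x+\bm h,\bm y)-c(\bm x,\bm y+\bm h)+c(\bm x,\bm y).$$
On the set where the differences are defined,
\begin{equation}\label{eq: box}
g\sim\GP(0,c)\quad\Longrightarrow\quad\Delta_{\bm h}g\sim\GP(0,\square_{\bm h}c).
\end{equation}
In particular, $\square_{\bm h}$ preserves positive definiteness.

\section{Hölder Regularity}\label{sec: holder}
\begin{definition}[Local Hölder and almost-Hölder spaces]
Let $n\in\N_0$ and $\epsilon,\gamma\in(0,1]$. The space $C^{n,\epsilon}_{\loc}(O)$ consists of the functions in $C^n(O)$ whose partial derivatives of order $n$ are $\epsilon$-Hölder on each compact subset of $O$. We set
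$$C^{(n+\gamma)^-}_{\loc}(O):=\bigcap_{0<\epsilon<\gamma}C^{n,\epsilon}_{\loc}(O).$$
\end{definition}
The intersection in \cite{dacosta} also includes the spaces of lower order, which does not change it.

We write $\partial^{\bm\alpha,\bm\beta}k$ for the result of applying $\partial^{\bm\alpha}$ in the first argument and $\partial^{\bm\beta}$ in the second. We write $k\in C^{n\otimes n}(O\times O)$ if these derivatives exist and are continuous for all $|\bm\alpha|,|\bm\beta|\le n$.

All $\mathcal O$ estimates refer to $\bm h\to\bm 0$. An estimate $F(\bm x,\bm h)=\mathcal O(\|\bm h\|^a)$ holds \emph{locally uniformly} if each compact $K\subset O$ admits $C,\eta>0$ with $|F(\bm x,\bm h)|\le C\|\bm h\|^a$ for all $\bm x\in K$ and $\|\bm h\|\le\eta$.

\begin{theorem}[Sample path Hölder regularity]\label{thm: main}
Fix $n\in\N_0$ and $\gamma\in(0,1]$. For the kernels to which it applies, each of the following conditions is equivalent to $f\sim\GP(0,k)$ having samples in $C^{(n+\gamma)^-}_{\loc}(O)$.
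\begin{enumerate}[label=(\arabic*)]
\item\label{c: general} For general $k$:
\begin{itemize}
\item $k\in C^{n\otimes n}(O\times O)$,
\item $\square_{\bm h}\partial^{\bm\alpha,\bm\beta}k(\bm x,\bm x)=\mathcal O(\|\bm h\|^{2\epsilon})$ locally uniformly, whenever $|\bm\alpha|=|\bm\beta|=n$ and $0<\epsilon<\gamma$.
\end{itemize}
\item\label{c: stationary} For stationary $k$:
\begin{itemize}
\item $k_\delta\in C^{2n}(\R^d)$,
\item $\partial^{\bm\alpha}k_\delta(\bm h)-\partial^{\bm\alpha}k_\delta(\bm 0)=\mathcal O(\|\bm h\|^{2\epsilon})$ whenever $|\bm\alpha|=2n$ and $0<\epsilon<\gamma$.
\end{itemize}
\item\label{c: isotropic} For isotropic $k$:
\begin{itemize}
\item $k_r\in C^{2n}(\R)$,
\item $k_r^{(2n)}(h)-k_r^{(2n)}(0)=\mathcal O(|h|^{2\epsilon})$ whenever $0<\epsilon<\gamma$.
\end{itemize}
\item\label{c: difference} For general $k$, in terms of differences:
\begin{itemize}
\item $k$ is continuous,
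\item $\E[(\Delta^{n+1}_{\bm h}f(\bm x))^2]=\mathcal O(\|\bm h\|^{2(n+\epsilon)})$ locally uniformly, whenever $0<\epsilon<\gamma$.
\end{itemize}
\end{enumerate}
Moreover, if the paths of $f$ lie in this space, then their derivatives satisfy $\partial^{\bm\alpha}f\sim\GP(0,\partial^{\bm\alpha,\bm\alpha}k)$ for $|\bm\alpha|\le n$.
\end{theorem}
\noindent Without item \ref{c: difference}, this is \cite[Theorem 3.1]{dacosta}. We prove it in Appendix \ref{app: proof}.

\begin{remark}
Local uniformity must apply to the threshold $\eta$ as well as to the constant $C$, as it also must where \cite{dacosta} applies Kolmogorov's theorem. Indeed, let $f(x)=\xi x\sin(1/x)$ with $f(0)=0$ and $\xi\sim\mathcal N(0,1)$. Then $\square_hk(x,x)=o(|h|^{2\epsilon})$ at each fixed $x\in\R$ for all $\epsilon<1$, but near $0$ the paths are almost surely not Hölder of any order above $1/2$.
\end{remark}

\section{Discussion on the Proof}\label{sec: discussion}
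The table shows what replaces each part of \cite[Appendix A]{dacosta}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.15\textwidth}p{0.42\textwidth}p{0.32\textwidth}}
\hline
Step & Proof in \cite{dacosta} & Present proof\\
\hline
Kernel to paths & Construction of mean-square derivatives; Kolmogorov's theorem; \cite[Theorem 3.2]{potthoff}; induction on $n$. & One variance bound (Lemma \ref{lem: line}) and one geometric series (Lemma \ref{lem: mollify}).\\
Paths to kernel & The converse in \cite{nummi}, with its moment bounds for the Hölder constant. These rest on the Garsia--Rodemich--Rumsey inequality or a fractional Sobolev embedding. & The Gaussian characteristic function (Lemma \ref{lem: gauss}).\\
Isotropic kernels & Subtraction of a Taylor polynomial; inductive bounds on all partial derivatives of a radial function; extension across the origin. & The observation that the kernel on any line is $k_r(u-w)$.\\
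\hline
\end{tabular}
\end{center}

Only Lemma \ref{lem: mollify} takes more than a paragraph. For $n=0$ it is Kolmogorov's theorem for GPs, which any proof of Theorem \ref{thm: main} has to contain or cite. Its proof is the same for every $n$, apart from the coefficients of the mollifier and the exponents.

\section{Conclusion}
We have proved the kernel characterisation of sample path Hölder regularity from first principles. Each kernel condition bounds a finite difference, this bound makes a series of mollifications converge, and Gaussianity carries the regularity of the paths back to the kernel.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm: main}}\label{app: proof}
We begin with a one-dimensional estimate, which converts derivatives of the kernel into differences of the process.

\begin{lemma}\label{lem: line}
Let $t>0$, and let $g\sim\GP(0,c)$ on an open interval $I\supset[0,(n+1)t]$. Suppose that $c\in C^{n\otimes n}(I\times I)$, and put $\kappa:=\partial^{n,n}c$. Then
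$$\E\big[(\Delta_t^{n+1}g(0))^2\big]\le t^{2n}\max_{0\le u\le nt}\square_t\kappa(u,u).$$
\end{lemma}
\begin{proof}
The fundamental theorem of calculus, used $n$ times in each argument, gives
\begin{equation}\label{eq: average}
\square_\tau^nc(u,w)=\tau^{2n}\int_{[0,1]^n}\int_{[0,1]^n}\kappa\Big(u+\tau\sum_ia_i,\;w+\tau\sum_ib_i\Big)\,d\bm a\,d\bm b
\end{equation}
wherever the left side is defined. (For $n=0$ this reads $c=\kappa$.) Letting $\tau\downarrow0$ shows that $\kappa$ is the pointwise limit of the positive definite kernels $\tau^{-2n}\square_\tau^nc$. Hence $\kappa$ is positive definite, and so is $\square_t\kappa$. In particular,
$$2\,\square_t\kappa(u,w)\le\square_t\kappa(u,u)+\square_t\kappa(w,w).$$
By \eqref{eq: box}, the variance to be bounded is $\square_t^{n+1}c(0,0)$. Applying $\square_t$ to \eqref{eq: average} with $\tau=t$ expresses it as $t^{2n}$ times an average of values of $\square_t\kappa$ on $[0,nt]^2$. The claim follows.
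\end{proof}

The next lemma turns the bound on differences into regularity of the paths.

\begin{lemma}\label{lem: mollify}
Under condition \ref{c: difference} of Theorem \ref{thm: main}, $f$ has a modification with all paths in $C^{(n+\gamma)^-}_{\loc}(O)$.
\end{lemma}
\begin{proof}
\textbf{Measurability.} Since $k$ is continuous, so is $\bm x\mapsto f(\bm x)\in L^2(\Omega)$. For each $j$, cover $O$ by a sequence of balls in $O$ on each of which this map oscillates by at most $2^{-j}$. Let $f_j(\bm x)$ be the value of $f$ at the centre of the first ball containing $\bm x$. Then $f_j$ is jointly measurable in $(\bm x,\omega)$, and $\sum_j\E|f_j(\bm x)-f(\bm x)|<\infty$. So $\lim_jf_j$, set to $0$ where there is no finite limit, is a jointly measurable modification. We replace $f$ by it. For compact $K\subset O$ we have $\E\int_Kf^2=\int_Kk(\bm x,\bm x)\,d\bm x<\infty$. After setting $f=0$ on a null event, all paths are therefore locally integrable.

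\textbf{The mollifier.} Let $m:=n+1$, and let $\rho$ be a smooth probability density on $\R^d$ supported in $\{\|\bm z\|\le1/m\}$. For locally integrable $g$, and $\bm x$ at distance more than $2^{-j}$ from $\R^d\setminus O$, define
\begin{equation}\label{eq: mollifier}
S_jg(\bm x):=2^{jd}\int\phi\big(2^j(\bm y-\bm x)\big)g(\bm y)\,d\bm y,
\qquad
\phi(\bm z):=\sum_{l=1}^m(-1)^{l+1}\binom ml\,l^{-d}\rho(\bm z/l).
\end{equation}
The function $\phi$ is smooth and supported in the closed unit ball, so $S_jg$ is smooth. Substituting $\bm y=\bm x+l2^{-j}\bm z$ in the $l$-th term shows that the error $R_j:=f-S_jf$ is an average of differences:
\begin{equation}\label{eq: error}
R_j(\bm x)=\int\rho(\bm z)\sum_{l=0}^m(-1)^l\binom ml f(\bm x+l2^{-j}\bm z)\,d\bm z
=(-1)^m\int\rho(\bm z)\,\Delta^m_{2^{-j}\bm z}f(\bm x)\,d\bm z.
\end{equation}

Fix $\epsilon\in(0,\gamma)$, an open ball $B$, and a concentric closed ball $B'\subset O$ of larger radius. Choose a large $p$, and then $s$, such that
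$$a:=n+\epsilon+d/p<s<n+\gamma.$$
From now on $j$ exceeds a deterministic threshold, chosen so that $S_jf$ is defined on $B'$, the values of $S_jg$ on $B$ depend only on $g|_{B'}$, and the bound in condition \ref{c: difference} with exponent $2s$ holds on $B'$ for $\|\bm h\|\le2^{-j}$. Constants $C$ are deterministic and independent of $j$.

\textbf{The error is small.} A centered Gaussian variable $Z$ satisfies $\E|Z|^p=C_p\,\E[Z^2]^{p/2}$. Hence \eqref{eq: error}, Jensen's inequality and condition \ref{c: difference} give
\begin{equation}\label{eq: moment}
\E|R_j(\bm x)|^p\le C2^{-jsp}\qquad(\bm x\in B').
\end{equation}
Integrating over $B'$, we get $\E\|R_j\|_{L^p(B')}\le(\E\|R_j\|_{L^p(B')}^p)^{1/p}\le C2^{-js}$. Since $a<s$,
\begin{equation}\label{eq: summable}
\sum_j2^{ja}\|R_j\|_{L^p(B')}<\infty\quad\text{almost surely.}
\end{equation}

\textbf{The mollifications converge.} A derivative $\partial^{\bm\alpha}$ in $\bm x$ of the integral kernel in \eqref{eq: mollifier} is bounded by $C2^{j(d+|\bm\alpha|)}$, and is supported on a set of $\bm y$ of volume at most $C2^{-jd}$. By Hölder's inequality,
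$$\sup_B|\partial^{\bm\alpha}S_jg|\le C2^{j(|\bm\alpha|+d/p)}\|g\|_{L^p(B')}\qquad(|\bm\alpha|\le n+1).$$
For $|\bm\alpha|=n$ and $\bm x,\bm y\in B$, the bounds of orders $n$ and $n+1$ together give
$$|\partial^{\bm\alpha}S_jg(\bm x)-\partial^{\bm\alpha}S_jg(\bm y)|\le C2^{j(n+d/p)}\min(1,2^j\|\bm x-\bm y\|)\,\|g\|_{L^p(B')}.$$
Let $C^{n,\epsilon}(B)$ be the usual Banach space, normed by the suprema of the derivatives of order at most $n$ and the $\epsilon$-Hölder seminorms of those of order $n$. As $\min(1,r)\le r^\epsilon$, we have shown that
\begin{equation}\label{eq: smoothing}
\|S_jg\|_{C^{n,\epsilon}(B)}\le C2^{ja}\|g\|_{L^p(B')}.
\end{equation}
Convolutions commute, so $S_{j+1}S_jf=S_jS_{j+1}f$ on $B$. Equivalently,
\begin{equation}\label{eq: commute}
S_{j+1}f-S_jf=S_{j+1}R_j-S_jR_{j+1}\quad\text{on }B.
\end{equation}
By \eqref{eq: smoothing} and \eqref{eq: summable}, the $C^{n,\epsilon}(B)$ norms of the right side are almost surely summable. Thus $S_jf$ converges in $C^{n,\epsilon}(B)$ almost surely.

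Apply this to all rational $\epsilon\in(0,\gamma)$ and to countably many balls $B$ covering $O$. Outside one null event, $\tilde f:=\lim_jS_jf$ exists on $O$ and lies in $C^{(n+\gamma)^-}_{\loc}(O)$. Put $\tilde f:=0$ on that event. For each $\bm x$ we have $S_jf(\bm x)\to f(\bm x)$ in probability by \eqref{eq: moment}, so $\tilde f$ is a modification of $f$.
\end{proof}

For the converse, let $\mathcal G$ be the closed linear span of the variables $f(\bm x)$ in $L^2(\Omega)$. The identity $\E[e^{i\lambda Z}]=\exp(-\lambda^2\E[Z^2]/2)$, $\lambda\in\R$, passes to $L^2$ limits, so every $Z\in\mathcal G$ is centered Gaussian.

\begin{lemma}\label{lem: gauss}
If $Z_j\in\mathcal G$ converge almost surely to a finite limit $Z$, then $Z\in\mathcal G$ and $Z_j\to Z$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
By bounded convergence, $\exp(-\frac12\E[(Z_j-Z_l)^2])=\E[\cos(Z_j-Z_l)]\to1$ as $j,l\to\infty$. So $(Z_j)$ is Cauchy in $\mathcal G$, and its $L^2$ limit must equal $Z$.
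\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Write (S) for the statement that $f$ has samples in $C^{(n+\gamma)^-}_{\loc}(O)$. We show
$$\text{\ref{c: general}}\Rightarrow\text{\ref{c: difference}}\Rightarrow\text{(S)}\Rightarrow\text{\ref{c: general}}
\qquad\text{and, where applicable,}\qquad
\text{\ref{c: general}}\Leftrightarrow\text{\ref{c: stationary}}\Rightarrow\text{\ref{c: isotropic}}\Rightarrow\text{\ref{c: difference}}.$$

\textbf{\ref{c: general} $\Leftrightarrow$ \ref{c: stationary} $\Rightarrow$ \ref{c: isotropic}:}
For stationary $k$, differentiating $k(\bm x,\bm y)=k_\delta(\bm x-\bm y)$ in $x_i$ or $y_i$ amounts to applying $\partial_i$ or $-\partial_i$ to $k_\delta$. Every derivative of order at most $2n$ splits into two of order at most $n$. Hence $k\in C^{n\otimes n}$ if and only if $k_\delta\in C^{2n}$. For $|\bm\alpha|=|\bm\beta|=n$ the function $\partial^{\bm\alpha+\bm\beta}k_\delta$ is then even, so
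\begin{equation}\label{eq: stationary}
\square_{\bm h}\partial^{\bm\alpha,\bm\beta}k(\bm x,\bm x)=2(-1)^n\big(\partial^{\bm\alpha+\bm\beta}k_\delta(\bm 0)-\partial^{\bm\alpha+\bm\beta}k_\delta(\bm h)\big).
\end{equation}
This proves the equivalence. For isotropic $k$ we have $k_r(t)=k_\delta(t,0,\dots,0)$, so \ref{c: stationary} implies \ref{c: isotropic}.

\textbf{\ref{c: general} $\Rightarrow$ \ref{c: difference} and \ref{c: isotropic} $\Rightarrow$ \ref{c: difference}:}
In both cases $k$ is continuous. Fix $\epsilon\in(0,\gamma)$, a compact $K\subset O$, and $r>0$ such that the closed $r$-neighbourhood $K'$ of $K$ lies in $O$. Let $\bm x\in K$ and $\bm h=t\bm v$, with $\|\bm v\|=1$ and $0<(n+1)t<r$. Consider $g(u):=f(\bm x+u\bm v)$ on $(-r,r)$, with kernel $c(u,w)=k(\bm x+u\bm v,\bm x+w\bm v)$.

Under \ref{c: general}, the chain rule shows that $c\in C^{n\otimes n}$, and that for $0\le u\le nt$
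$$\square_t\partial^{n,n}c(u,u)=\sum_{|\bm\alpha|=|\bm\beta|=n}\frac{(n!)^2}{\bm\alpha!\,\bm\beta!}\,\bm v^{\bm\alpha+\bm\beta}\;\square_{\bm h}\partial^{\bm\alpha,\bm\beta}k(\bm x+u\bm v,\bm x+u\bm v),$$
where $\bm x+u\bm v\in K'$. Under \ref{c: isotropic}, we have $c(u,w)=k_r(u-w)$. So again $c\in C^{n\otimes n}$, and \eqref{eq: stationary} in dimension one gives
$$\square_t\partial^{n,n}c(u,u)=2(-1)^n\big(k_r^{(2n)}(0)-k_r^{(2n)}(t)\big).$$
Either expression is $\mathcal O(t^{2\epsilon})$, uniformly in $\bm x$, $\bm v$ and $u$. Since $\Delta_{\bm h}^{n+1}f(\bm x)=\Delta_t^{n+1}g(0)$, Lemma \ref{lem: line} yields \ref{c: difference}.

\textbf{\ref{c: difference} $\Rightarrow$ (S):} This is Lemma \ref{lem: mollify}.

\textbf{(S) $\Rightarrow$ \ref{c: general}, and the law of the derivatives:}
Take $f$ with all paths in $C^{(n+\gamma)^-}_{\loc}(O)$. Apply Lemma \ref{lem: gauss} successively to the difference quotients that define the sample derivatives. For every $|\bm\alpha|\le n$, it shows that $\partial^{\bm\alpha}f(\bm x)\in\mathcal G$ and that these quotients converge in $L^2$. The paths of $\partial^{\bm\alpha}f$ are continuous, so the same lemma shows that $\bm x\mapsto\partial^{\bm\alpha}f(\bm x)$ is continuous in $L^2$. We may therefore differentiate the inner product $k(\bm x,\bm y)=\E[f(\bm x)f(\bm y)]$, in any order, to obtain the continuous functions
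\begin{equation}\label{eq: covariance}
\partial^{\bm\alpha,\bm\beta}k(\bm x,\bm y)=\E\big[\partial^{\bm\alpha}f(\bm x)\,\partial^{\bm\beta}f(\bm y)\big]\qquad(|\bm\alpha|,|\bm\beta|\le n).
\end{equation}
Thus $k\in C^{n\otimes n}(O\times O)$. As $\mathcal G$ is a linear space of centered Gaussian variables, we also get $\partial^{\bm\alpha}f\sim\GP(0,\partial^{\bm\alpha,\bm\alpha}k)$.

Suppose that the estimate in \ref{c: general} fails for some compact $K$, some $\epsilon\in(0,\gamma)$ and some $|\bm\alpha|=|\bm\beta|=n$. By \eqref{eq: covariance}, there are then $\bm x_j\in K$ and nonzero $\bm h_j\to\bm 0$ such that
$$1<\frac{|\square_{\bm h_j}\partial^{\bm\alpha,\bm\beta}k(\bm x_j,\bm x_j)|}{\|\bm h_j\|^{2\epsilon}}=\big|\E[Z_j^{\bm\alpha}Z_j^{\bm\beta}]\big|,
\qquad\text{where}\quad
Z_j^{\bm\alpha}:=\frac{\Delta_{\bm h_j}\partial^{\bm\alpha}f(\bm x_j)}{\|\bm h_j\|^\epsilon}\in\mathcal G.$$
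On a compact neighbourhood of $K$, every path of $\partial^{\bm\alpha}f$ and of $\partial^{\bm\beta}f$ is Hölder of order $(\epsilon+\gamma)/2>\epsilon$. So $Z_j^{\bm\alpha}$ and $Z_j^{\bm\beta}$ tend to $0$ pointwise on $\Omega$, and hence in $L^2$ by Lemma \ref{lem: gauss}. By the Cauchy--Schwarz inequality $\E[Z_j^{\bm\alpha}Z_j^{\bm\beta}]\to0$, a contradiction.
\end{proof}

\end{document}
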